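\documentclass[aps,prl,reprint,floatfix]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\EF}{E_{\mathrm F}}
\newcommand{\GEF}{E_{\mathrm F}^{\mathrm G}}
\newcommand{\EC}{E_{\mathrm C}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lt}{\widetilde L}
\newcommand{\ft}{\widetilde f}
\newcommand{\et}{\widetilde e}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{document}

\title{A Short Proof of the Optimality of Gaussian Entanglement of Formation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof that Gaussian ensembles attain the entanglement of formation of bosonic Gaussian states, and that this quantity is additive on such states and equal to their entanglement cost. These results are due to Adesso for two modes, and to Gao and Adesso for any finite number of modes. Our argument treats any finite number of modes at once. It minimizes entanglement plus a quadratic energy over a finite-dimensional space, formed by the states with boundedly many excitations above a pure Gaussian state. The minimizer is located by one second derivative, whose sign comes from the monotonicity of $w/\sinh w$. We also recover Adesso's sharp inequality between entanglement and Einstein--Podolsky--Rosen correlations for finite-energy pure states, and the fact that no finite-energy state has a smaller entanglement of formation or cost than the Gaussian state with the same covariance matrix.
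\end{abstract}
\maketitle

\textit{Introduction.---}
Much of the entanglement used in quantum optics is carried by Gaussian states, which are described by finitely many moments \cite{Weedbrook}. One would like the entanglement needed to prepare them to have an equally finite description. The basic measure is the \emph{entanglement of formation} \cite{Bennett},
\begin{equation}
 \EF(\rho)=\inf_\pi\int E(\psi)\,d\pi(\psi),\qquad
 \rho=\int|\psi\rangle\langle\psi|\,d\pi(\psi).
 \label{eq:eof}
\end{equation}
Here $E(\psi)$ is the entropy of a marginal of $\psi$, and $\pi$ runs over discrete or continuous ensembles of pure states. Its regularization is the entanglement cost $\EC$ \cite{Hayden,Yamasaki}. Admitting only Gaussian $\psi$ gives the \emph{Gaussian entanglement of formation} $\GEF\geq\EF$ \cite{Wolf}. Whether the two agree on Gaussian states was posed as Open Quantum Problem~29 \cite{KW}.

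Giedke \emph{et al.}\ settled the symmetric two-mode case \cite{Giedke}, and Ivan and Simon reduced the general two-mode case to a conjecture on Einstein--Podolsky--Rosen (EPR) correlations \cite{IvanSimon}. Adesso recently proved this conjecture, together with additivity \cite{Adesso}. His first proof combines a singular-value inequality, an isotonic compression and a logarithmic-Sobolev inequality \cite{Beigi}. His second, which gives additivity, studies second variations at a minimizer. It needs a delicate $2\times2$ matrix inequality, and existence, regularity and differentiability results in infinite dimension. Gao and Adesso then reached any finite number of modes, using geodesic convexity of Gaussian entanglement and a relative-entropy inequality that rests on a weighted interpolation estimate \cite{GaoAdesso}. They also treated R\'enyi orders above one through a theorem on Schatten norms \cite{GaoAdessoRenyi}.

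In this Letter, we prove Gaussian optimality and additivity by an elementary argument. We keep two ideas from Ref.~\cite{Adesso}: to bound the entanglement by a quadratic observable, and to test a minimizer along the annihilation operators of the expected optimizer. Three changes make the proof short. The minimization takes place in a finite-dimensional space that these operators preserve, so no regularity theory is needed. The observable is split into a fixed pairing term and a nonnegative rest, which reduces the matrix inequality to the monotonicity of one function and allows arbitrary couplings between modes. Finally, the observable comes from a penalized minimization, so that neither a canonical form of mixed states nor a convexity theorem is required. The four standard facts that we quote are listed in Sec.~\ref{S:prelim} of the Supplemental Material (SM).

\textit{Main results.---}
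Alice and Bob hold finitely many modes, with quadratures collected in a vector $R$. Covariance matrices are normalized so that the vacuum has $I/2$, and finite energy means finite mean photon number. We write $E(\Gamma)$ for the entanglement of the centered pure Gaussian state $\Psi_\Gamma$ with covariance $\Gamma$, and set
\begin{equation}
 G(V)=\min\{E(\Gamma):\ \Gamma\ \text{pure},\ \Gamma\leq V\}.
 \label{eq:G}
\end{equation}
The two-mode squeezed vacuum $\Psi_q=\sqrt{1-q^2}\sum_nq^n|n,n\rangle$, $0\leq q<1$, has entanglement $\cE(q)=g(q^2/(1-q^2))$, where $g(y)=(y+1)\ln(y+1)-y\ln y$.

Consider $m$ pairs of modes $a_j,b_j$, with $a_j$ held by Alice and $b_j$ by Bob. The state $\Psi=\bigotimes_j\Psi_{q_j}$ is the joint vacuum of the canonical annihilators
\begin{equation}
 f_j=\frac{a_j-q_jb_j^\dagger}{\sqrt{1-q_j^2}},\qquad
 e_j=\frac{b_j-q_ja_j^\dagger}{\sqrt{1-q_j^2}},
 \label{eq:fe}
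\end{equation}
which we also list as $L_1,\dots,L_{2m}$. Define
\begin{equation}
 \kappa(q)=\frac{-2q\ln q}{1-q^2}=\frac{w}{\sinh w},\qquad q=e^{-w}.
 \label{eq:kappa}
\end{equation}
This function increases on $[0,1]$, from $\kappa(0)=0$ to $\kappa(1)=1$. We call an observable \emph{admissible} for $\Psi$ if it has the form
\begin{equation}
 H=\sum_{i,i'}h_{ii'}L_i^\dagger L_{i'}
   -\sum_j\kappa(q_j)\bigl(f_je_j+f_j^\dagger e_j^\dagger\bigr),
 \label{eq:H}
\end{equation}
with $h$ Hermitian, and if the classical form $H_{\rm cl}(z)$, obtained by replacing each $L_i$ with a complex number $z_i$, is nonnegative.

\textit{Theorem 1.---}
If $H$ is admissible for $\Psi=\bigotimes_j\Psi_{q_j}$, with $0\leq q_j<1$, then every pure state $\psi$ of finite energy satisfies
\begin{equation}
 E(\psi)+\langle H\rangle_\psi\geq E(\Psi).
 \label{eq:affine}
\end{equation}

This contains both affine inequalities of Ref.~\cite{Adesso}. For $0<q<t\leq1$, let $\widehat D_t=(ta-b^\dagger)^\dagger(ta-b^\dagger)$, $d_t(q)=(1-tq)^2/(1-q^2)$ and $\lambda_{q,t}=-2q\ln q/[(t-q)(1-tq)]$. Since
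\begin{equation}
 \sqrt{1-q^2}\,(ta-b^\dagger)=(t-q)f-(1-tq)e^\dagger,
\end{equation}
the observable $\lambda_{q,t}[\widehat D_t-d_t(q)]$ is admissible for $\Psi_q$. The same is true with $a$ and $b$ exchanged. Summing over pairs, we obtain
\begin{equation}
 E(\psi)+\sum_j\lambda_{q_j,t_j}
 \bigl[\langle\widehat D^{(j)}_{t_j}\rangle_\psi-d_{t_j}(q_j)\bigr]
 \geq\sum_j\cE(q_j)
 \label{eq:epr}
\end{equation}
for all finite-energy $\psi$ and $0<q_j<t_j\leq1$. For one pair with $\langle\widehat D_t\rangle_\psi=d_t(t)\leq d_t(q)$ and $t<1$, letting $q\uparrow t$ gives the endpoint bound $E(\psi)\geq\cE(t)$.

From Theorem~1 we deduce the main results of Ref.~\cite{Adesso}, in the multimode form of Ref.~\cite{GaoAdesso}.

\textit{Theorem 2.---}
Let $\rho$ be a finite-energy bipartite state of finitely many modes, with covariance matrix $V$.

(a) One has $\EF(\rho)\geq\EC(\rho)\geq G(V)$. If $\rho$ is Gaussian, then
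\begin{equation}
 \EC(\rho)=\EF(\rho)=\GEF(\rho)=G(V).
 \label{eq:main}
\end{equation}

(b) Let $V_1,V_2,\dots$ be the covariance matrices of disjoint groups of modes, each with the bipartition inherited from $\rho$. Then
\begin{equation}
 \EF(\rho)\geq\sum_kG(V_k).
 \label{eq:super}
\end{equation}
In particular, $\EF$ is additive on finite tensor products of Gaussian states.

\textit{Proof strategy.---}
Let $N=\sum_iL_i^\dagger L_i$, and let $\cP_n$ be the finite-dimensional space on which $N\leq n$. By approximation, it is enough to prove Eq.~\eqref{eq:affine} on $\cP_n$. There are three steps.

First, for a unit vector $\psi\in\cP_n$ and an annihilator $L=L_i$, put $z=\langle L\rangle_\psi$ and $\Lt=L-z$. For $\zeta\in\mathbb C$, the vector
\begin{equation}
 \psi_\zeta=\psi+\zeta\Lt\psi
 +|\zeta|^2\bigl(\bar zL-\tfrac12L^\dagger L-\tfrac12|z|^2\bigr)\psi
 \label{eq:curve}
\end{equation}
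still lies in $\cP_n$. Evaluate a function $\Phi$ on the normalized $\psi_\zeta$, average over the phase of $\zeta$, and call $\cA_L\Phi$ the coefficient of $|\zeta|^2$. With $\cA=\sum_i\cA_{L_i}$, we have $\cA\Phi\geq0$ at any minimum of $\Phi$. For the two quadratic observables, $\cA\langle H\rangle=-\langle H\rangle$ and $\cA\langle N\rangle=-\langle N\rangle$.

Second, a computation in the Schmidt bases gives
\begin{equation}
 \cA E\leq-2\sum_j\kappa(q_j)\re\langle\ft_j\et_j\rangle\leq\langle H\rangle .
 \label{eq:key}
\end{equation}
The first inequality holds term by term. Two Schmidt coefficients with ratio $\theta\leq1$ contribute to the difference of its two sides at most a nonnegative multiple of
\begin{equation}
 [\kappa(\theta)-\kappa(q_j)]\,(q_j-\theta)\leq0 .
 \label{eq:monotone}
\end{equation}
The second inequality follows from $H_{\rm cl}\geq0$.

Third, for $\delta>0$, a minimizer of $E+\langle H+\delta N\rangle$ on the unit sphere of $\cP_n$ must obey $0\leq-\delta\langle N\rangle$, and so it is $\Psi$. To justify the derivatives, the SM runs these steps with $\ln(\rho+\eps)$ in place of $\ln\rho$, at the price of an error $O(\sqrt\eps)$. The complete proof is in Sec.~\ref{S:proof}.

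Equation~\eqref{eq:curve} is one step of quantum state diffusion \cite{Gisin} for the loss process that drives every state to $\Psi$. The argument is thus a relative of the semigroup proof of the Gaussian logarithmic-Sobolev inequality \cite{BakryEmery}, although no stochastic process has to be constructed. Rates of change of entanglement and entropy along quantum trajectories have been studied in other settings in Refs.~\cite{Vogelsberger,Vovk,Gough}.

\textit{Gaussian optimality.---}
We now prove Theorem~2. A local displacement lets us assume that $\rho$ is centered. Fix $\eta>0$. Lemma~\ref{lem:support} in the SM provides a pure covariance matrix $\Gamma$ and a real matrix $M\geq0$ with
\begin{equation}
 E(\Gamma)\geq G(V)-\eta,\qquad \Tr M(\Gamma-V)\geq0,
 \label{eq:support}
\end{equation}
such that $H=R^{\mathsf T}MR-\Tr M\Gamma$ is admissible for $\Psi_\Gamma$ in suitable local modes. In any ensemble for $\rho$, almost every member has finite energy. Averaging Eq.~\eqref{eq:affine} therefore gives
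\begin{align}
 \EF(\rho)&\geq E(\Gamma)-\Tr\rho H\nonumber\\
 &=E(\Gamma)+\Tr M(\Gamma-V)\geq G(V)-\eta .
 \label{eq:average}
\end{align}
Hence $\EF(\rho)\geq G(V)$. If $\rho$ is Gaussian and $\Gamma_*$ attains Eq.~\eqref{eq:G}, then $\rho$ is a mixture of displaced copies of $\Psi_{\Gamma_*}$ \cite{Wolf}. Displacements are local, so $\EF(\rho)\leq\GEF(\rho)\leq G(V)$, and all three are equal.

\textit{Additivity and entanglement cost.---}
Apply Lemma~\ref{lem:support} to each $V_k$, obtaining $\Gamma_k$ and $H_k$. The sum $\sum_kH_k$ is admissible for $\bigotimes_k\Psi_{\Gamma_k}$, tensored with the vacuum on any modes outside the groups. Averaging as in Eq.~\eqref{eq:average} gives $\EF(\rho)\geq\sum_k[G(V_k)-\eta]$, which proves Eq.~\eqref{eq:super}. For a product of Gaussian states, the product of the optimal ensembles attains this bound. This proves (b).

Applying Eq.~\eqref{eq:super} to $\rho^{\otimes n}$ gives $nG(V)\leq\EF(\rho^{\otimes n})\leq n\EF(\rho)$. Dividing by $n$ and letting $n\to\infty$ yields $G(V)\leq\EC(\rho)\leq\EF(\rho)$, which completes the proof of (a).

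\textit{Conclusion and Outlook.---}
For finitely many modes, Gaussian optimality and additivity of the entanglement of formation both follow from Eq.~\eqref{eq:monotone} and a minimum principle in finite dimension. The number of modes plays no role, because the couplings $h$ enter only through a nonnegative term that is discarded. We have not repeated the applications to channels and discord given in Refs.~\cite{Adesso,GaoAdesso}, and our proof concerns the von Neumann entropy only. It would be interesting to know whether the same curves also give the R\'enyi results of Ref.~\cite{GaoAdessoRenyi}.

\onecolumngrid
\clearpage

\setcounter{section}{0}
\setcounter{equation}{0}
\setcounter{secnumdepth}{1}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S.\arabic{equation}}

\begin{center}
{\large\bfseries Supplemental Material for\\[2pt]
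``A Short Proof of the Optimality of Gaussian Entanglement of Formation''}
\end{center}

\section{Preliminaries}
\label{S:prelim}

\subsection{Quoted facts}

The following standard statements concern finitely many modes.
\begin{enumerate}
\item[(F1)] Pure covariance matrices form a closed set, on which $E$ is continuous. Every covariance matrix $V$ dominates a pure one. If $\Gamma\leq V$ is pure, a Gaussian state with covariance $V$ is a mixture of displaced copies of $\Psi_\Gamma$ \cite{Weedbrook,Wolf}.
\item[(F2)] After a symplectic change of modes by each party, any $\Psi_\Gamma$ is a product of two-mode squeezed vacua and single-mode vacua \cite{Botero}.
\item[(F3)] The entropy of a state of the modes $a_j$ is at most $\sum_jg(\langle a_j^\dagger a_j\rangle)$. It is continuous in trace norm on sets of bounded mean photon number \cite{Weedbrook,Winter}.
\item[(F4)] For a finite-energy state, $\EC(\rho)=\lim_n\EF(\rho^{\otimes n})/n$ \cite{Hayden,Yamasaki}.
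\end{enumerate}
In (F2), and whenever Theorem~1 is applied, we regard vacuum modes as pairs with $q=0$. If one party has too few modes for this, we give it extra modes in the vacuum. No observable acts on them, and they change no entanglement.

\subsection{Schmidt coordinates}

Fix $n$, and let $\psi$ be a unit vector in $\cP_n$. The letter $C$ denotes constants that depend only on $n$ and $q_1,\dots,q_m$. Write $\psi=\sum_lc_l\,u_l\otimes v_l$ in Schmidt form, with $p_l=c_l^2$, and let $\rho=\sum_lp_l|u_l\rangle\langle u_l|$ be Alice's marginal. Complete both families to orthonormal bases, with $c_l=0$ for the new labels. A label needed by one party only carries the zero vector for the other. For a vector $\xi$, set $\xi_{lr}=\langle u_l\otimes v_r|\xi\rangle$.

The wave functions in $\cP_n$ are polynomials times a fixed Gaussian. Hence any fixed polynomial in the quadratures maps $\cP_n$ boundedly into the Hilbert space, and $u_l,v_l$ are Schwartz functions whenever $c_l>0$. With $W=1+\sum_ja_j^\dagger a_j$, the Cauchy--Schwarz inequality gives
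\begin{equation}
 \sum_lc_l\langle u_l|W|u_l\rangle
 =\sum_l\langle W^{-m}u_l|c_lW^{m+1}u_l\rangle
 \leq(\Tr W^{-2m})^{1/2}\,\|W^{m+1}\psi\|\leq C .
 \label{S:root}
\end{equation}
The same bound holds for Bob.

Let $O=X+Y$, where $X$ and $Y$ are affine in the quadratures of Alice and of Bob, respectively. Put $x_{lr}=\langle u_l|X|u_r\rangle$ and $y_{lr}=\langle v_r|Y|v_l\rangle$. These are well defined unless $c_l=c_r=0$, and such pairs of labels never contribute below. Then
\begin{equation}
 (O\psi)_{lr}=c_rx_{lr}+c_ly_{lr},\qquad
 \overline{(O^\dagger\psi)_{rl}}=c_lx_{lr}+c_ry_{lr}.
 \label{S:entries}
\end{equation}
Finite energy gives $\sum_{lr}(p_l+p_r)(|x_{lr}|^2+|y_{lr}|^2)<\infty$, which makes the double sums below absolutely convergent.

\subsection{Smoothed entropy}

For $\eps>0$, define
\begin{equation}
 E_\eps(\psi)=S_\eps(\rho)
 =\sum_l\bigl[\eps\ln\eps-(p_l+\eps)\ln(p_l+\eps)\bigr]
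 =E(\psi)-\int_0^\eps\Tr\ln(1+\rho/s)\,ds .
\end{equation}
The inequality $\ln(1+y)\leq\sqrt y$ and Eq.~\eqref{S:root} give
\begin{equation}
 0\leq E(\psi)-E_\eps(\psi)\leq2\sqrt\eps\sum_lc_l\leq C\sqrt\eps .
 \label{S:smooth}
\end{equation}
As $s_0\to\infty$, one has $\int_\eps^{s_0}\Tr\ln(1+\rho/s)\,ds=S_\eps(\rho)+1+\ln s_0+o(1)$. If $\rho+\Delta$ is another state, so that $\Tr\Delta=0$, it follows that
\begin{align}
 S_\eps(\rho+\Delta)-S_\eps(\rho)
 &=\int_\eps^\infty\ln\det\bigl[1+\Delta(\rho+s)^{-1}\bigr]\,ds\nonumber\\
 &=-\Tr(\ell\Delta)-\frac12\sum_{lr}\Lambda_{lr}|\Delta_{lr}|^2+O(\|\Delta\|_1^3).
 \label{S:taylor}
\end{align}
The second line is the power series of the logarithm at fixed $\eps$. Here $\ell=\ln(\rho+\eps)$ is bounded, with eigenvalues $\ell_l=\ln(p_l+\eps)$, and
\begin{equation}
 \Lambda_{lr}=\int_\eps^\infty\frac{ds}{(p_l+s)(p_r+s)},\qquad
 \ell_l-\ell_r=(p_l-p_r)\Lambda_{lr}.
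 \label{S:Lambda}
\end{equation}
In particular, $E_\eps$ is continuous. We set $k_{lr}=c_lc_r\Lambda_{lr}$. If $\theta\in[0,1]$ is the ratio of the smaller of $c_l,c_r$ to the larger, evaluating the integral from $0$ instead of $\eps$ shows that
\begin{equation}
 0\leq\kappa(\theta)-k_{lr}
 =\int_0^\eps\frac{c_lc_r\,ds}{(p_l+s)(p_r+s)} .
 \label{S:k}
\end{equation}
When $\theta=0$, both sides vanish.

\section{Proof of Theorem~1}
\label{S:proof}

\subsection{Variation of the energy}

Let $L$ be one of the $L_i$, with $z=\langle L\rangle_\psi$ and $\Lt=L-z$. Both $L$ and $L^\dagger L$ preserve $\cP_n$, so the vector $\psi_\zeta$ of Eq.~\eqref{eq:curve} lies in $\cP_n$. The bracket in that equation equals $J-\frac12\Lt^\dagger\Lt$, where $J=\frac12(\bar zL-zL^\dagger)$ is anti-Hermitian. Since $\langle\Lt\rangle=0$, we get $\|\psi_\zeta\|^2=1+O(|\zeta|^3)$. With $\omega=|\psi\rangle\langle\psi|$, the projector onto $\psi_\zeta$ is therefore
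\begin{equation}
 \omega+\zeta\Lt\omega+\bar\zeta\omega\Lt^\dagger+|\zeta|^2\dot\omega+O(|\zeta|^3),
 \label{S:projector}
\end{equation}
where
\begin{equation}
 \dot\omega=\Lt\omega\Lt^\dagger-\tfrac12\{\Lt^\dagger\Lt,\omega\}+[J,\omega]
 =L\omega L^\dagger-\tfrac12\{L^\dagger L,\omega\}.
 \label{S:lindblad}
\end{equation}
For a quadratic observable $O$, the last expression gives $\cA_L\langle O\rangle=\frac12\langle L^\dagger[O,L]+[L^\dagger,O]L\rangle$. Summed over all $L_i$, this operation multiplies a normally ordered monomial of degree $d$ by $-d/2$. Hence
\begin{equation}
 \cA\langle H\rangle=-\langle H\rangle,\qquad
 \cA\langle N\rangle=-\langle N\rangle .
 \label{S:energy}
\end{equation}

\subsection{Variation of the entanglement}

The next formula is a smoothed and centered form of the entropy terms in the second variation of Ref.~\cite{Adesso}.

\begin{lemma}\label{lem:drift}
For every unit vector $\psi\in\cP_n$ and every annihilator $L=L_i$,
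\begin{equation}
 \cA_LE_\eps=-\re\sum_{lr}k_{lr}\,(\Lt\psi)_{lr}\,(\Lt^\dagger\psi)_{rl}.
 \label{S:drift}
\end{equation}
\end{lemma}

\begin{proof}
Put $\xi=\Lt\psi$, and use Eq.~\eqref{S:entries} with $O=\Lt$. By Eq.~\eqref{S:projector}, Alice's marginal changes by
\[
 \Delta=\zeta T+\bar\zeta T^\dagger+|\zeta|^2\Tr_B\dot\omega+O(|\zeta|^3),
 \qquad T_{lr}=c_r\xi_{lr}.
\]
Inserting this in Eq.~\eqref{S:taylor} and averaging over the phase of $\zeta$ gives
\begin{equation}
 \cA_LE_\eps=-\Tr(\ell\dot\omega)-\sum_{lr}\Lambda_{lr}\,p_r|\xi_{lr}|^2 .
 \label{S:two}
\end{equation}
We evaluate the trace with the first expression in Eq.~\eqref{S:lindblad}. The term $[J,\omega]$ contributes $2\sum_l\ell_lp_l\re\langle u_l\otimes v_l|J|u_l\otimes v_l\rangle=0$, because $J$ is a sum of local anti-Hermitian operators. The vector $\ell\psi=\sum_l\ell_lc_l\,u_l\otimes v_l$ has finite energy, and $(\ell\Lt\psi-\Lt\ell\psi)_{lr}=(\ell_l-\ell_r)c_rx_{lr}$. Therefore
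\[
 \Tr(\ell\dot\omega)=\re\langle\xi|\ell\Lt\psi-\Lt\ell\psi\rangle
 =\re\sum_{lr}\Lambda_{lr}\,\overline{\xi_{lr}}\,(p_l-p_r)c_rx_{lr}.
\]
Substitute this in Eq.~\eqref{S:two} and use
\[
 (p_l-p_r)c_rx_{lr}+p_r\xi_{lr}=c_lc_r(c_lx_{lr}+c_ry_{lr})
 =c_lc_r\,\overline{(\Lt^\dagger\psi)_{rl}} .\qedhere
\]
\end{proof}

\subsection{The scalar inequality}

\begin{lemma}\label{lem:key}
For every unit vector $\psi\in\cP_n$ and every pair $j$,
\begin{equation}
 (\cA_{f_j}+\cA_{e_j})E_\eps+2\kappa(q_j)\re\langle\ft_j\et_j\rangle\leq C\sqrt\eps .
 \label{S:key}
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $j$, and let $\widetilde a=a-\langle a\rangle$ and $\widetilde b=b-\langle b\rangle$. For fixed $l,r$, put $\alpha=\langle u_l|\widetilde a|u_r\rangle$ and $\beta=\langle v_r|\widetilde b^\dagger|v_l\rangle$. With $\sigma=\sqrt{1-q^2}$, Eq.~\eqref{S:entries} gives
\begin{equation}
 \begin{aligned}
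 \sigma\,(\ft\psi)_{lr}&=c_r\alpha-qc_l\beta,\qquad&
 \sigma\,\overline{(\ft^\dagger\psi)_{rl}}&=c_l\alpha-qc_r\beta,\\
 \sigma\,(\et^\dagger\psi)_{lr}&=c_l\beta-qc_r\alpha,&
 \sigma\,\overline{(\et\psi)_{rl}}&=c_r\beta-qc_l\alpha .
 \end{aligned}
 \label{S:four}
\end{equation}
Introduce the following numbers, all of which depend on $l,r$:
\[
 P=|\alpha|^2+|\beta|^2,\qquad Q=2\re\bar\alpha\beta,\qquad
 \mu=(1+q^2)c_lc_r,\qquad \nu=q(p_l+p_r),\qquad k=k_{lr}.
\]
Insert Eq.~\eqref{S:four} in Lemma~\ref{lem:drift}, exchanging $l$ and $r$ in the sum for $e$. Insert it also in the identity $2\langle\ft\et\rangle=\langle\et^\dagger\psi|\ft\psi\rangle+\langle\ft^\dagger\psi|\et\psi\rangle$, which holds because $f$ and $e$ commute. The results are
\begin{equation}
 \sigma^2(\cA_f+\cA_e)E_\eps=\sum_{lr}k\,(\nu Q-\mu P),\qquad
 2\sigma^2\re\langle\ft\et\rangle=\sum_{lr}(\mu Q-\nu P).
\end{equation}
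In the combination \eqref{S:key}, the coefficient $k\nu+\kappa(q)\mu$ of $Q$ is nonnegative, and $Q\leq P$. So $\sigma^2$ times the left side of Eq.~\eqref{S:key} is at most
\begin{equation}
 \sum_{lr}\,[k-\kappa(q)]\,(\nu-\mu)\,P .
 \label{S:product}
\end{equation}
With $\theta$ as in Eq.~\eqref{S:k}, we have
\[
 \nu-\mu=\max(p_l,p_r)\,(1-q\theta)\,(q-\theta).
\]
Since $\kappa$ is increasing, $[\kappa(\theta)-\kappa(q)](\nu-\mu)\leq0$. Only the smoothing error remains. By Eq.~\eqref{S:k},
\[
 [k-\kappa(q)](\nu-\mu)\leq[\kappa(\theta)-k](\mu-\nu)
 \leq[\kappa(\theta)-k]\,\mu
 \leq2\int_0^\eps\frac{p_l\,ds}{p_l+s}\leq2c_l\sqrt\eps ,
\]
where the last step uses $p_l+s\geq2c_l\sqrt s$. Thus the sum \eqref{S:product} is at most
\[
 2\sqrt\eps\sum_lc_l\bigl(\|\widetilde a^\dagger u_l\|^2+\|\widetilde b^\dagger v_l\|^2\bigr)\leq C\sqrt\eps ,
\]
by Eq.~\eqref{S:root} and the boundedness of $\langle a\rangle$ and $\langle b\rangle$.
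\end{proof}

\subsection{Completion of the proof}

Let $H$ be admissible. Then $h\geq0$, because $2z^\dagger hz=H_{\rm cl}(z)+H_{\rm cl}(iz)$. Writing $L_i=\Lt_i+z_i$ with $z_i=\langle L_i\rangle_\psi$, we find
\[
 \langle H\rangle_\psi=H_{\rm cl}(z)
 +\sum_{i,i'}h_{ii'}\langle\Lt_i\psi|\Lt_{i'}\psi\rangle
 -2\sum_j\kappa(q_j)\re\langle\ft_j\et_j\rangle .
\]
The first two terms are nonnegative. Summing Lemma~\ref{lem:key} over $j$ therefore gives
\begin{equation}
 \cA E_\eps\leq\langle H\rangle+C\sqrt\eps .
 \label{S:AE}
\end{equation}

Put $\delta=\eps^{1/4}$, and let $\chi_\eps$ minimize the continuous function $\Phi_\eps=E_\eps+\langle H\rangle+\delta\langle N\rangle$ on the compact unit sphere of $\cP_n$. At $\chi_\eps$, Eqs.~\eqref{S:energy} and \eqref{S:AE} give
\[
 0\leq\cA\Phi_\eps\leq C\sqrt\eps-\delta\langle N\rangle .
\]
Hence $1-|\langle\Psi|\chi_\eps\rangle|^2\leq\langle N\rangle_{\chi_\eps}\leq C\eps^{1/4}$, and $\chi_\eps\to\Psi$ up to a phase as $\eps\to0$. For any unit vector $\psi\in\cP_n$, Eq.~\eqref{S:smooth} yields
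\[
 E(\psi)+\langle H\rangle_\psi+\delta\langle N\rangle_\psi
 \geq\Phi_\eps(\psi)\geq\Phi_\eps(\chi_\eps)
 \geq E(\chi_\eps)+\langle H\rangle_{\chi_\eps}-C\sqrt\eps .
\]
The right side tends to $E(\Psi)$, by (F3) and $\langle H\rangle_\Psi=0$. This proves Eq.~\eqref{eq:affine} on $\cP_n$.

Finally, let $\psi$ be any pure state of finite energy. The operators $1+N$ and $1+\sum_j(a_j^\dagger a_j+b_j^\dagger b_j)$ bound each other up to constants, and they bound $\pm H$. The normalized projections $\psi_n$ of $\psi$ onto $\cP_n$ satisfy $\|(1+N)^{1/2}(\psi_n-\psi)\|\to0$. Hence $\langle H\rangle_{\psi_n}\to\langle H\rangle_\psi$, and $E(\psi_n)\to E(\psi)$ by (F3). Theorem~1 follows.\qed

\section{The supporting observable}
\label{S:supportsec}

Reference~\cite{GaoAdesso} obtains a supporting quadratic observable from the convexity of $G$. Theorem~1 asks only for stationarity, so we can use instead the classical penalty proof of the multiplier rule \cite{McShane}. It applies to every covariance matrix, including those that saturate the uncertainty relation.

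\begin{lemma}\label{lem:support}
For every covariance matrix $V$ and every $\eta>0$, there are a pure covariance matrix $\Gamma$ and a real symmetric $M\geq0$ that satisfy Eq.~\eqref{eq:support}, and for which $H=R^{\mathsf T}MR-\Tr M\Gamma$ is admissible for $\Psi_\Gamma$ in the local modes given by {\rm(F2)}.
\end{lemma}

\begin{proof}
Write $X_+$ for the positive part of a symmetric matrix $X$. For $\tau>0$, minimize
\begin{equation}
 E(\Gamma)+\frac\tau2\Tr\bigl[(\Gamma-V)_+^2\bigr]
 \label{S:penalty}
\end{equation}
over all pure $\Gamma$. Since $0\leq\Gamma\leq V+(\Gamma-V)_+$, the sublevel sets are compact by (F1), and a minimizer $\Gamma_\tau$ exists. The minimum is at most $G(V)$. As $\tau\to\infty$, the matrices $\Gamma_\tau$ therefore stay bounded, and each limit point is pure and at most $V$. Thus $E(\Gamma_\tau)\geq G(V)-\eta$ for large $\tau$. Fix such a $\tau$, and set $\Gamma=\Gamma_\tau$ and $M=\tau(\Gamma-V)_+$. Then Eq.~\eqref{eq:support} holds, and $M$ is the gradient of the penalty term at $\Gamma$.

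Choose local modes in which $\Psi_\Gamma=\Psi=\bigotimes_j\Psi_{q_j}$, and put $H$ in normal order with respect to the $L_i$. There is no constant term, because $\langle H\rangle_\Psi=0$. The classical form is nonnegative, because $M\geq0$. It remains to identify the terms with two annihilators.

Let $K=-2\sum_{q_j>0}(\ln q_j)\,a_j^\dagger a_j$. Since $a_j=(f_j+q_je_j^\dagger)/\sqrt{1-q_j^2}$, the part of $K$ with two annihilators is $\sum_j\kappa(q_j)f_je_j$. So we must show that the corresponding part $Z$ of $K+H$ vanishes.

Consider the centered pure Gaussian states $\Psi(s)=e^{s(Z^\dagger-Z)}\Psi$ for real $s$, and let $n_j(s)=\langle a_j^\dagger a_j\rangle_{\Psi(s)}$. By (F3), $E(\Psi(s))\leq\sum_jg(n_j(s))$, with equality at $s=0$. Along this curve, the function \eqref{S:penalty} therefore still has a minimum at $s=0$ when $E$ is replaced by $\sum_jg(n_j(s))$. If $q_j>0$, then $g'(n_j(0))=-2\ln q_j$. If $q_j=0$, the smooth nonnegative function $n_j$ vanishes at $0$, so $n_j(s)=O(s^2)$ and $g(n_j(s))=o(s)$. Differentiating at $s=0$ gives
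\[
 0=\frac{d}{ds}\langle K+H\rangle_{\Psi(s)}\Big|_{s=0}
 =2\re\langle\Psi|(K+H)Z^\dagger|\Psi\rangle=2\|Z^\dagger\Psi\|^2 .
\]
Hence $Z=0$, and $H$ has the form \eqref{eq:H}.
\end{proof}

\end{document}
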